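# Hyperspectral Super-Resolution When Block-Term Abundances Sum to One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-term model with multilinear rank-$(L,L,1)$ terms (the LL1 model) is used in hyperspectral super-resolution because its spatial factors can be read as abundance maps. Abundances are proportions, so the maps must sum to the all-ones matrix. The existing LL1 recoverability guarantees assume generic factors, which never do. This work asks what can be recovered when the constraint holds. For $R$ maps of rank at most $L$, the constrained model splits into components indexed by pairs $(a,b)$ with $a+b=LR+1$. On each component, unmixing is generically unique if and only if $(a-L)(b-L)\ge R-1$. With a known blur and a large enough hyperspectral image, $K_M$ multispectral bands recover the scene if and only if $(K_M+1)\min(a,b)\ge LR$. For the semi-blind criterion, the required number of bands is determined to within two on every component where unmixing is unique. In particular, two bands, which suffice in the unconstrained semi-blind theory, fail on every component once $(R-4)L\ge3$.

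## I. Introduction

Hyperspectral super-resolution (HSR) estimates a super-resolution image (SRI) from a spatially coarse hyperspectral image (HSI) and a spectrally coarse multispectral image (MSI). Recoverability is known under the canonical polyadic model [2] and the Tucker model [3], but the factors of these models have no physical meaning. Ding *et al.* [1] therefore adopted the LL1 model [4], whose factors Qian *et al.* [5] had identified with endmembers and low-rank abundance maps. They proved that, for large images, two multispectral bands suffice whether or not the blur is known. Later work treats spectral variability [6], [7] and unregistered images [8].

This interpretation carries a constraint: the abundances in each pixel sum to one. LL1 algorithms impose it as a penalty [5] or exactly [8], [9]. The accompanying theorems, however, draw the spatial factors from an absolutely continuous distribution. As Section II-B explains, such factors violate the constraint almost surely, however they are rescaled. The sharper generic LL1 uniqueness results of [10] use the same unconstrained distributions. The matrix-based guarantee of [11] does respect the constraint, but it requires pure pixels and sparse abundances.

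We therefore ask: *do the LL1 guarantees survive when the abundance maps are proportions?* In general they do not, and we derive conditions that replace them.

**Contributions:**

- **Geometry of the Model.** We find all irreducible components of the constrained model, with their dimensions and explicit parameterizations. Each contains strictly positive scenes.
- **Exact Unmixing Condition.** We determine the components on which the endmembers are identifiable. Even there, the image has exactly $R+1$ LL1 decompositions, and the constraint selects the true one.
- **Recoverability Thresholds.** For a known blur, we give the exact number of multispectral bands needed, which ranges from $1$ to $R-1$ across the components. For the semi-blind criterion, we give bounds that differ by at most two.

**Notation.** Tensors are underlined. The symbols $\circ$ and $\otimes$ denote the outer and Kronecker products, $\mathbf 1$ is an all-ones vector, and $e_j$ is a unit vector. The *column span* of a tuple of matrices is the sum of their column spaces. The *row span* is defined likewise.

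## II. Background

### A. The LL1 Model for Spectral Images

Following [1], the SRI, HSI and MSI are

$$
\underline Y_S=\sum_{r=1}^R S_r\circ c_r,\qquad
\underline Y_H=\sum_{r=1}^R (P_1S_rP_2^\top)\circ c_r,\qquad
\underline Y_M=\sum_{r=1}^R S_r\circ P_Mc_r .
$$

The abundance maps $S_r=A_rB_r^\top\in\mathbb R^{I\times J}$ have rank at most $L$, and $C=[c_1,\dots,c_R]\in\mathbb R^{K_H\times R}$ holds the endmembers. The matrices $P_1\in\mathbb R^{I_H\times I}$, $P_2\in\mathbb R^{J_H\times J}$ and $P_M\in\mathbb R^{K_M\times K_H}$ have full row rank, with $I_H<I$ and $J_H<J$. The blur takes averages, so $P_1\mathbf 1=\mathbf 1$ and $P_2\mathbf 1=\mathbf 1$.

Put $A=[A_1,\dots,A_R]$, $B=[B_1,\dots,B_R]$, and

$$F=LR,\qquad N=LR+1 .$$

Throughout, $R\ge2$, $K_H\ge R$, $\min(I,J)\ge L$ and $I+J\ge N$.

### B. Generic Factors Are Not Proportions

Theorem 1 of [1] requires

$$
\min(\lfloor I/L\rfloor,R)+\min(\lfloor J/L\rfloor,R)+\min(K_M,R)\ge 2R+2, \tag{1}
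$$

and Theorem 2 of [1] requires the same of $I_H$ and $J_H$. Under (1), generic factors satisfy $\operatorname{rank}A+\operatorname{rank}B\ge F+2L$. By Sylvester's inequality, $\sum_r\lambda_rS_r$ then has rank at least $2L$ whenever all $\lambda_r\neq0$.

Proportions, by contrast, have a sum of rank one. They lie in

$$
\mathcal S=\Big\{(S_1,\dots,S_R):\ \operatorname{rank}S_r\le L,\ \ \textstyle\sum_r S_r=\mathbf 1\mathbf 1^\top\Big\}.
$$

On $\mathcal S$, Sylvester's inequality applied to minimal factorizations gives

$$
\dim(\text{column span})+\dim(\text{row span})\le 1+\textstyle\sum_r\operatorname{rank}S_r\le N. \tag{2}
$$

The two spatial modes thus share $N$ dimensions. Recoverability turns out to depend on how they are shared.

## III. Coupled LL1 Decomposition Under the Sum-to-One Constraint

### A. Problem Formulation

A *type* is a pair of integers $(a,b)$ with $a+b=N$, $L\le a\le I$ and $L\le b\le J$. Let $\mathcal S_{a,b}\subset\mathcal S$ consist of the tuples whose column and row spans have dimensions at most $a$ and $b$, respectively.

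**Theorem 1.** *The irreducible components of $\mathcal S$ are the sets $\mathcal S_{a,b}$, one for each type, and*

$$\dim\mathcal S_{a,b}=(a-1)I+(b-1)J+ab-RL^2 .$$

*The members of $\mathcal S_{a,b}$ are exactly the tuples $S_r=A_rB_r^\top$ with*

$$
A=[\mathbf 1,\ X,\ 0]\,G,\qquad B=[\mathbf 1,\ 0,\ Z]\,G^{-\top}, \tag{3}
$$

*where $X\in\mathbb R^{I\times(a-1)}$, $Z\in\mathbb R^{J\times(b-1)}$, and $G\in\mathbb R^{F\times F}$ is invertible. A nonempty open set of parameters gives strictly positive maps.*

The proof is in Appendix A. Theorem 1 adapts the classical description of pairs of matrices with zero product [12]. Large images have $(R-2)L+2$ types, so there is no single notion of a generic scene.

By a *random scene of type $(a,b)$* we mean that $(X,Z,G,C)$ is drawn from any joint absolutely continuous distribution. By symmetry, **we take $b\le a$ from now on**. The type is *balanced* if $a-b\le1$.

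We study the two criteria of [1] with the constraint added.

> **Known blur.** Find $(S_r')\in\mathcal S$ and $C'$ such that
> $$\underline Y_H=\sum_r(P_1S_r'P_2^\top)\circ c_r',\qquad \underline Y_M=\sum_rS_r'\circ P_Mc_r'. \tag{4}$$

> **Semi-blind.** Find $(S_r')\in\mathcal S$, $C'$, and $I_H\times J_H$ matrices $\widetilde S_r'$ of rank at most $L$ with sum $\mathbf 1\mathbf 1^\top$, such that
> $$\underline Y_H=\sum_r\widetilde S_r'\circ c_r',\qquad \underline Y_M=\sum_rS_r'\circ P_Mc_r'. \tag{5}$$

A solution *yields* the image $\sum_rS_r'\circ c_r'$. A criterion *recovers* the SRI if every solution yields $\underline Y_S$. Neither criterion is given the type, and competing solutions range over all of $\mathcal S$.

Every negative result below produces solutions arbitrarily close to the ground truth. For strictly positive scenes, these results therefore persist when nonnegativity is imposed. They also persist when the sum-to-one constraint is omitted from the criterion, as in [1].

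### B. Identifiability of the Endmembers

Call a type *regular* if

$$(a-L)(b-L)\ge R-1 .$$

Since $(a-L)+(b-L)=(R-2)L+1$, regularity fails exactly when $b=L$ or $(L,b)=(1,2)$.

**Theorem 2.** *For a random scene of type $(a,b)$, the following hold with probability one.*

*(a) If the type is regular, $\underline Y_S$ has exactly $R+1$ decompositions into $R$ terms with maps of rank at most $L$, up to permutation and scaling. They are the true one and*

$$
\underline Y_S=\mathbf 1\mathbf 1^\top\circ c_s+\sum_{r\ne s}S_r\circ(c_r-c_s),\qquad s=1,\dots,R. \tag{6}
$$

*Only the true one can be scaled so that its maps sum to $\mathbf 1\mathbf 1^\top$, and that scaling is unique.*

*(b) Otherwise, $\underline Y_S$ has infinitely many decompositions with maps in $\mathcal S$.*

*Part (a) also holds for $\underline Y_H$, with the maps $P_1S_rP_2^\top$, provided that*

$$I_H\ge\min(a,L+R),\qquad J_H\ge\min(b,L+R). \tag{7}$$

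The proof is in Appendix B.

**Remark 1.** For $L\ge2$, the decompositions (6) have smaller total rank than the true one. In a nonnegative scene where one material, such as shadow, is darkest in every band, one of them is also nonnegative. Minimizing the total rank under nonnegativity alone then returns the wrong endmembers.

**Remark 2.** For square images, the components of largest dimension are the balanced ones. If $I-J\ge(R-2)L+1$, the largest component is the one with $b=L$, where unmixing is not unique.

**Remark 3.** The unconstrained counterpart of regularity is the sufficient condition $(I-L)(J-L)\ge R$ of [10, Theorem 2.16]. That condition improves with the image size, whereas regularity does not depend on it. For $L=1$, the algebraic statement behind Theorem 2 is the generic case of the Torelli theorem for hyperplane arrangements, due to Dolgachev and Kapranov [13] and Vallès [14]. Our proof covers every $L$. The resolvent curve in it plays the role of their rational normal curve.

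### C. Recoverability Analysis

Define

$$
K_0=\Big\lceil \frac{F}{b}\Big\rceil-1,\qquad
K_1=\Big\lceil\frac{F(N-L)}{ab}\Big\rceil-1,\qquad
K_2=\min(K_1+1,\ K_0+2).
$$

Since $\frac{F(N-L)}{ab}=\frac Fb+\frac Fa\big(1-\frac Lb\big)$ and $F<2a$, we have $K_0\le K_1\le K_2\le K_0+2$.

**Theorem 3.** *For a random scene of type $(a,b)$, the following hold with probability one.*

*(a) If $K_M<K_0$, the solutions of (4) yield infinitely many images.*

*(b) If $K_M\ge K_0$, $I_H\ge\min(a,L+R)$ and $J_H\ge b$, then (4) recovers the SRI.*

The proof is in Appendix C. For an HSI of the stated size, recovery is thus equivalent to $(K_M+1)b\ge LR$. A single panchromatic band suffices for a balanced type, while the type $b=L$ needs $R-1$ bands.

**Theorem 4.** *For a random scene of type $(a,b)$, the following hold with probability one.*

*(a) If $K_M<K_1$, the solutions of (5) yield infinitely many images.*

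*(b) Suppose that the type is regular and that (7) holds. If $K_M\ge K_2$, then (5) has finitely many solutions. If $K_M>K_2$, then (5) recovers the SRI.*

The proof is in Appendix D. Under the hypotheses of (b), the number of bands needed lies between $K_1$ and $K_1+2$.

**Corollary 1.** *Let $(R-4)L\ge3$. For every type and every image size, (5) with $K_M\le2$ almost surely yields infinitely many images. For a balanced type satisfying (7), it almost surely yields finitely many when $K_M=3$, and only the SRI when $K_M\ge4$.*

*Proof.* We have $4ab\le N^2$ and $4F(N-L)-3N^2=F\big((R-4)L-2\big)-3>0$. Hence $K_1\ge3$ for every type. A balanced type has $b>2L$, so it is regular. It also has $K_0=1$, so $K_2=3$. ∎

**Remark 4.** For large images, the dimension conditions of [1, Theorem 2] hold with $K_M=2$. Corollary 1 shows that its conclusion can then fail for almost every scene of every type. There is no contradiction, since the distributional hypothesis of [1] excludes these scenes. The same obstruction applies to the criterion of [8, Theorem 1], which imposes the sum-to-one constraint, because our alternative solutions change only the MSI abundances.

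**Remark 5.** When $I_H\ge a$, the last step in the proof of Theorem 3(b) is the Tucker argument of [3, Theorem V.1]. When $I_H<a$ and $K_M<R$, that theorem shows that the Tucker model cannot recover the SRI. Theorem 3(b) still applies, down to $I_H=L+R$.

### D. An Example

Take the Indian Pines dimensions used in [1]: $R=16$, a $144\times144\times6$ MSI, and a $36\times36\times200$ HSI. With $L=4$, the formulas give the following values.

| $(a,b)$ | $K_0$ | $K_1$ | $K_2$ |
|---|---|---|---|
| $(33,32)$ | 1 | 3 | 3 |
| $(49,16)$ | 3 | 4 | 5 |
| $(57,8)$ | 7 | 8 | 9 |
| $(60,5)$ | 12 | 13 | 14 |

The dimension conditions of [1, Theorem 1] hold here, yet six bands recover the SRI exactly when $b\ge10$. Recovery fails on 12 of the 58 components. Conversely, the conditions of [1, Theorem 2] do not hold, yet semi-blind recovery is guaranteed whenever $b\ge16$.

## IV. Conclusion

Requiring low-rank abundance maps to sum to one splits the LL1 model into components with different recoverability properties. We obtained exact conditions for unmixing and for fusion with a known blur. We also showed that the two-band semi-blind guarantee does not carry over.

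Two gaps remain. We do not know whether the finitely many semi-blind solutions at $K_M=K_2$ all yield the SRI, so the balanced threshold in Corollary 1 is either three or four. The exact known-blur threshold for $J_H<b$ is also open. All results concern noiseless data with a common rank bound $L$.

## Appendix A. Proof of Theorem 1

This appendix does not assume $b\le a$. Let $\bar A$ consist of rows $1,\dots,a$ of $G$, and let $\bar B$ consist of rows $1,a+1,\dots,F$ of $G^{-\top}$. Then $\bar A\bar B^\top=e_1e_1^\top$. Partition both into blocks of $L$ columns. Formula (3) becomes

$$
S_r=[\mathbf 1,X]\,M_r\,[\mathbf 1,Z]^\top,\qquad M_r=\bar A_r\bar B_r^\top\in\mathbb R^{a\times b}. \tag{8}
$$

For a random scene, each of $\bar A$ and $\bar B$, taken separately, is absolutely continuous.

Let $\mathcal M$ be the set of $R$-tuples of $a\times b$ matrices of rank exactly $L$, with sum $e_1e_1^\top$ and with column and row spans of dimensions $a$ and $b$. The tangent space to the rank-$L$ matrices at $M_r$ is

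$$T_r=\{H:\ H\ker M_r\subset\operatorname{col}M_r\}.$$

**Lemma 1.** *Over $\mathbb R$ or $\mathbb C$, the set $\mathcal M$ is smooth of dimension $F(N-L)-ab$, with tangent space $\{(H_r):H_r\in T_r,\ \sum_rH_r=0\}$. It is the image under $G\mapsto(M_r)$ of a nonempty Zariski-open set of invertible matrices. In particular, it is irreducible.*

*Proof.* Tuples of rank-$L$ matrices form a manifold of dimension $RL(N-L)$. A matrix orthogonal to every $T_r$ annihilates the row span, so it is zero. Summation is therefore a submersion along $\mathcal M$, which proves the first sentence.

For generic $G$, the matrices $\bar A$, $\bar B$ and all their blocks have full rank, so $(M_r)\in\mathcal M$. Conversely, factor a member of $\mathcal M$ as $M_r=\bar A_r\bar B_r^\top$. Both $\bar A$ and $\bar B$ have full row rank. Append to $\bar A$ rows $g_2^\top,\dots,g_b^\top$ with $\bar Bg_j=e_j$. Applying $\bar B$ to a linear relation among all these rows shows that the new rows have zero coefficients. The resulting matrix $G$ is thus invertible, and it reproduces $\bar A$ and $\bar B$. ∎

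We now prove the theorem.

*The types cover $\mathcal S$.* Let a tuple in $\mathcal S$ have span dimensions $\alpha,\beta$ and largest rank $\ell$. Then $\alpha,\beta\ge\ell$, and (2) gives $\alpha+\beta\le R\ell+1$. Hence $\alpha,\beta\le N-L$, and

$$\max(\alpha,L)+\max(\beta,L)\le N\le I+J.$$

Some type therefore has $a\ge\alpha$ and $b\ge\beta$.

*Parameterization.* Formula (3) clearly gives members of $\mathcal S_{a,b}$. Conversely, a member has factors with $\operatorname{rank}A\le a$ and $\operatorname{rank}B\le b$. Let $\alpha_i$ and $\beta_j$ be their rows. The differences $\alpha_i-\alpha_1$ span a space of dimension at most $a-1$ inside $\ker B$, and $\dim\ker B\ge a-1$. Choose an $(a-1)$-dimensional space $W$ between the two. As the rows of $G$, take $\alpha_1$, then a basis of $W$, then an extension of that basis to $\beta_1^\perp$. This gives (3).

*Components and dimensions.* Each $\mathcal S_{a,b}$ is Zariski closed, and it is irreducible by (3). Its generic member has span dimensions exactly $(a,b)$, so no $\mathcal S_{a,b}$ contains another. Such a member is specified by its two spans, each containing $\mathbf 1$, and a point of $\mathcal M$. The dimension is therefore

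$$(a-1)(I-a)+(b-1)(J-b)+F(N-L)-ab,$$

which simplifies to the stated value.

*Positivity.* Take $X=0$, $Z=0$, and $G$ orthogonal with first row $\mathbf 1^\top/\sqrt F$. Then $S_r=\mathbf 1\mathbf 1^\top/R$, and nearby parameters also give positive maps. ∎

## Appendix B. Proof of Theorem 2

Put $M_0=-e_1e_1^\top$, so that $\sum_{r=0}^RM_r=0$. For $w\in\mathbb R^{R+1}$, write $M(w)=\sum_{r=0}^Rw_rM_r$. Let $\mathcal L$ be the space of these matrices.

**Lemma 2.** *The following hold almost surely.*

*(i) $M(w)=0$ only for constant $w$.*

*(ii) For a regular type, every matrix in $\mathcal L$ of rank at most $L$ is a multiple of one of $M_0,\dots,M_R$.*

*(iii) For any other type, $\mathcal L$ contains a curve of matrices of rank at most $L$ through $M_1$, whose derivative there is not a multiple of $M_1$.*

*Proof.* Write $\mathbb R^N=V_0\oplus\dots\oplus V_R$ in coordinate blocks of sizes $1,L,\dots,L$. Let $D_w$ act on $V_r$ as multiplication by $w_r$.

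The matrices $\widehat A=[-e_1,\bar A]$ and $\widehat B=[e_1,\bar B]$ have full row rank and satisfy $\widehat A\widehat B^\top=0$. Since $a+b=N$, the row space $U$ of $\widehat B$ equals $\ker\widehat A$. Hence $M(w)=\widehat AD_w\widehat B^\top$ represents the map $U\to\mathbb R^N/U$ induced by $D_w$, and

$$\operatorname{rank}M(w)=\dim(U+D_wU)-b. \tag{9}$$

As $\bar B$ varies, $U$ ranges over all $b$-dimensional subspaces with a nonzero projection on $V_0$. We may therefore assume that $U$ is generic.

*Step 1: indicator vectors.* Let $\Gamma\subset\{0,\dots,R\}$ index $\mu$ coordinates in total. For $w=\mathbf 1_\Gamma$, the space $U+D_wU$ is the direct sum of the projections of $U$ on those coordinates and on the others. By (9),

$$\operatorname{rank}M(\mathbf 1_\Gamma)=\min(b,\mu)+\min(b,N-\mu)-b=\min(a,b,\mu,N-\mu). \tag{10}$$

*Step 2: the resolvent.* If $\tau$ is not an entry of $w$, then

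$$(D_w-\tau)\big(U+(D_w-\tau)^{-1}U\big)=U+D_wU .$$

Hence $H(\tau)=\sum_rM_r/(w_r-\tau)$ has the same rank as $M(w)$. Let $\Gamma=\{r:w_r=t\}$ be a level set of $w$. Then $(t-\tau)H(\tau)\to M(\mathbf 1_\Gamma)$ as $\tau\to t$, so

$$\operatorname{rank}M(\mathbf 1_\Gamma)\le\operatorname{rank}M(w). \tag{11}$$

Together, (10) and (11) prove (i).

*Step 3: reduction to distinct entries.* Let the type be regular, so that $b>L$. Let $w$ be nonconstant with $\operatorname{rank}M(w)\le L$. By (10) and (11), each level set of $w$ is a singleton or the complement of one. If $w$ takes two values, $M(w)$ is a multiple of a single $M_r$. Otherwise all entries of $w$ are distinct, and we show that this is impossible.

Put $v_1=0$ and $v_r=1/(w_r-w_1)$ for $r\ne1$. Near $\tau=w_1$,

$$(w_1-\tau)H(\tau)=M_1+(w_1-\tau)M(v)+O\big((w_1-\tau)^2\big). \tag{12}$$

This curve has rank at most $L$, so $M(v)\in T_1$.

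Let $V'=\bigoplus_{r\ne1}V_r$ and $U'=U\cap V'$, and let $U''$ be the projection of $U$ on $V'$. Then $U'\subset U''$, with dimensions $b-L$ and $b$. The kernel of $M_1$ corresponds to $U'$, and its image to $(V_1+U)/U$. Since $V'\cap(V_1+U)=U''$, the condition $M(v)\in T_1$ reads

$$D_vU'\subset U''. \tag{13}$$

*Step 4: generically, (13) forces $(v_r)_{r\ne1}$ to be constant.* This contradicts the distinctness of the entries and proves (ii).

The claim is a maximal-rank condition on the linear system (13), on the open set of $U$ where $U'$ and $U''$ have the stated dimensions. One example therefore suffices. Any nested pair of these dimensions occurs: take $U$ to be the graph of a surjection $U''\to V_1$ with kernel $U'$.

If $L\ge2$, then $a-L\ge(L(R-2)+1)/2\ge R-\tfrac32$, so $a-L\ge R-1$. The vectors $D_v\mathbf 1\in V'$ form an $R$-dimensional space, and $\dim V'=b+(a-L)$. We can thus choose $U''$ to meet this space only in the multiples of $\mathbf 1$. Any $U'\ni\mathbf 1$ then works.

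If $L=1$, then $V'=\mathbb R^R$, $b\ge3$ and $2b-1\le R$. Take $t\in\mathbb R^R$ with distinct entries, so that its entrywise powers $\mathbf 1,t,\dots,t^{2b-2}$ are independent. Choose

$$U''=\operatorname{span}(\mathbf 1,t,t^3,\dots,t^{2b-3}),\qquad U'\ni\mathbf 1,t .$$

Condition (13) puts both $v$ and the entrywise product $vt$ in $U''$. Comparing even powers shows that $v$ is constant.

*Step 5: proof of (iii).* If $b=L$, use the curve $M_1+\tau M_2$. If $(L,b)=(1,2)$, write $U=\operatorname{span}(u,u')$, where $u$ has no zero entry. The entrywise quotient $w=u'/u$ has distinct entries, and $D_wu\in U$. By (9), $\operatorname{rank}M(w)\le1$, so (12) is a curve of rank at most one. In both cases, (i) shows that the derivative is not a multiple of $M_1$. ∎

**Lemma 3.** *Under (7), almost surely every $M\in\mathcal L$ satisfies*

$$\min\big(\operatorname{rank}([\mathbf 1,P_1X]\,M\,[\mathbf 1,P_2Z]^\top),\ L+1\big)=\min(\operatorname{rank}M,\ L+1).$$

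*Proof.* Consider left multiplication by a generic $Q\in\mathbb R^{I_H\times a}$. If $I_H\ge a$, then $Q$ is injective. Otherwise $I_H\ge L+R$. Fix $1\le\rho\le L+1$ and $M$ of rank at least $\rho$. If $\operatorname{rank}QM<\rho$, then $Q$ is not injective on a fixed $\rho$-dimensional subspace of $\operatorname{col}M$. This condition has codimension $I_H-\rho+1\ge R$. Up to scaling, $M$ has only $R-1$ parameters, so the exceptional $Q$ form a null set.

This set is invariant under invertible row operations. By Fubini's theorem, it is also null among the matrices with first column $\mathbf 1$. The conclusion thus holds for $Q=[\mathbf 1,P_1X]$. The same argument applies on the right. ∎

We now prove the theorem. Almost surely, $C$ and the outer factors in (8) have full column rank. By Lemma 2(i), the slabs of $\underline Y_S$ span an $R$-dimensional space, which (8) identifies with $\mathcal L$. The maps in any $R$-term decomposition form a basis of this space, and each basis determines its spectral factors.

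For a regular type, Lemma 2(i) and (ii) leave exactly $R+1$ bases up to order and scaling, each omitting one of $M_0,\dots,M_R$. A basis containing a multiple of $M_0$ cannot sum to $-M_0$. The remaining basis does so with exactly one scaling. This proves (a), and Lemma 3 transfers the argument to $\underline Y_H$.

For (b), move $M_1$ along the curve of Lemma 2(iii), and rescale the resulting basis so that it sums to $e_1e_1^\top$. The scaling factors tend to one, so this gives infinitely many decompositions near the true one. ∎

## Appendix C. Proof of Theorem 3

Put $\kappa=K_M+1$ and $d_r=(1;P_Mc_r)\in\mathbb R^\kappa$. Almost surely, any $\min(\kappa,R)$ of the $d_r$ are independent. Let $Y_1,\dots,Y_{K_M}$ be the MSI slabs, and put $Y_0=\mathbf 1\mathbf 1^\top$. The constraint acts as one more band:

$$[Y_0,\dots,Y_{K_M}]=A\,[d_1\otimes B_1,\dots,d_R\otimes B_R]^\top. \tag{14}$$

*Part (a).* Here $\kappa b<F$, so the $F$ columns of $[d_r\otimes B_r]_r$ are dependent. Choose $z_r\in\mathbb R^L$, not all zero, with $\sum_rd_r\otimes B_rz_r=0$. Choose $0\ne u\in\ker P_1$, and set

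$$S_r'=(A_r+\varepsilon uz_r^\top)B_r^\top,\qquad C'=C.$$

The sum of the maps, the MSI and the HSI are all unchanged. The matrices $B_r$ and $C$ have full column rank, so different values of $\varepsilon$ yield different images.

*Part (b).* We use a simple construction. For $n\ge L$, list $1,\dots,R$ with each index repeated $L$ times consecutively, and *deal* the list cyclically into sets $\Gamma_1,\dots,\Gamma_n$. Every index lies in $L$ sets, and every set has $\lfloor F/n\rfloor$ or $\lceil F/n\rceil$ elements.

**Lemma 4.** *Let $K_M\ge K_0$. Almost surely, $[d_r\otimes B_r]_r$ has full column rank, and every solution of (4) or (5) has the form $S_r'=[\mathbf 1,X]M_r'[\mathbf 1,Z]^\top$ with $(M_r')\in\mathcal M$.*

*Proof.* Deal into $b$ sets, which then have sizes at most $\kappa$. If the columns of $\bar B_r$ are the $e_j$ with $r\in\Gamma_j$, then $[d_r\otimes\bar B_r]_r$ has independent columns. The same therefore holds for almost every $\bar B$. Since $a\ge b$, it also holds for $\bar A$.

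By (14) and its transposed version, the slabs $Y_0,\dots,Y_{K_M}$ have column span $\operatorname{col}[\mathbf 1,X]$ and row span $\operatorname{col}[\mathbf 1,Z]$. These slabs are linear combinations of the $S_r'$, so the spans of $(S_r')$ contain these two spaces. Their dimensions already sum to $N$. By (2), both containments are equalities, and every $S_r'$ has rank $L$. ∎

Since $J_H\ge b$, the matrix $P_2$ is almost surely injective on the common row span. There are three cases.

*Case 1: $I_H\ge a$.* Then $P_1$ is also injective on the common column span. Each slab of the yielded image is determined by the corresponding HSI slab. This case includes $(L,b)=(1,2)$, where $a<L+R$.

*Case 2: the type is regular.* By Theorem 2 for the HSI, after relabeling, $C'=C$ and $P_1S_r'P_2^\top=P_1S_rP_2^\top$. Hence $P_1S_r'=P_1S_r$, and this matrix has rank $L$ by Lemma 3. Thus $S_r'$ and $S_r$ have the same row space, so $S_r'=A_r'B_r^\top$. Equation (14) and Lemma 4 give $A'=A$.

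*Case 3: $b=L$.* Here $K_M\ge R-1$, so $P_M$ is injective on the affine hull of $c_1,\dots,c_R$. By Lemmas 2(i) and 3, the blurred maps are independent, so the HSI pixels affinely span this hull. They also lie in the affine hull of $c_1',\dots,c_R'$, which has dimension at most $R-1$. The two hulls therefore coincide. Every pixel of the yielded image lies in this hull and is determined by its MSI pixel. ∎

## Appendix D. Proof of Theorem 4

For $d=(d_1,\dots,d_R)$, define $\Phi_d(M)=\sum_rd_r\otimes M_r$ on $\mathcal M$. Its first block is constant, and by (8) the other $K_M$ blocks encode the MSI.

*Part (a).* By Lemma 1, the differential of $\Phi_d$ attains its maximal rank on a dense Zariski-open set of pairs $(M,d)$. The ground truth lies in this set almost surely. The rank is at most $K_Mab$. By the constant rank theorem, the real fiber through the ground truth is locally a manifold of dimension at least

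$$F(N-L)-(K_M+1)ab>0 .$$

Each of its points solves (5), with the true $C$ and the true HSI maps. Since $C$ has full column rank, distinct points yield distinct images.

*Part (b).* We first find one point of $\mathcal M$ at which $\Phi_d$ is an immersion. It suffices to do so for $K_M=K_2$.

**Lemma 5.** *Let $L<b\le a$ and $\kappa=K_2+1$. There are nonempty sets $\Gamma_1,\dots,\Gamma_b\subset\{1,\dots,R\}$ such that:*

1. *each index lies in exactly $L$ sets;*
2. *$|\Gamma_j|\ge2$ for $j\ge2$;*
3. *each set either has size at most $\kappa-2$, or has size $\kappa-1$ and meets every other set.*

*Proof.* Write $F=qb+s$ with $1\le s\le b$, so that $q=K_0$. Dealing gives $s$ sets of size $q+1$ and $b-s$ sets of size $q$. Since $F\ge2b-1$, no set is empty and at most one is a singleton. We label the singleton, if there is one, as $\Gamma_1$. If $K_2=K_0+2$, these sets suffice.

Otherwise $K_1=K_0$ and $\kappa=q+2$. The equality $K_1=q$ gives $(b-s)a\ge F(b-L)$, so $s<b$. Substituting $a=F-b+1$ gives

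$$F(L-s)\ge(b-s)(b-1). \tag{15}$$

Hence $s<L<b$. Together with $F\ge2b-1$, this gives $q\ge2$.

Suppose that $b-s<L$. Then $b<2L$. If $2q\le R-1$, we would have $F=qb+s<(R-1)L+L$, which is false. Thus $2q+1>R$, and each dealt set of size $q+1$ meets all the others.

Suppose that $b-s\ge L$. Take $s$ copies of $\{1,\dots,q+1\}$. Deal the remaining $q(b-s)$ entries of the list, in increasing order, into $b-s$ sets of size $q$. Each of these meets $\{1,\dots,q+1\}$ provided that $(q+1)(L-s)\ge b-s$. This is immediate if $q+1\ge b-s$. Otherwise $F=(q+1)b-(b-s)\le(q+1)(b-1)$, and it follows from (15). ∎

*The special point.* Write $\mathbb R^a=W_1\oplus\dots\oplus W_b$, with $\dim W_1=|\Gamma_1|$ and $\dim W_j=|\Gamma_j|-1$ for $j\ge2$. These dimensions sum to $F-b+1=a$. Choose vectors $x_{rj}$, $r\in\Gamma_j$, spanning $W_j$ as follows. For $j=1$, they form a basis with sum $e_1$. For $j\ge2$, their only linear relation is that they sum to zero. Then

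$$M_r=\sum_{j:\,r\in\Gamma_j}x_{rj}e_j^\top$$

defines a point of $\mathcal M$.

*Immersion.* Let $d$ be generic, and let $H_r\in T_r$ satisfy $\sum_rd_r\otimes H_r=0$. Fix $j$. If $r\notin\Gamma_j$, then $e_j\in\ker M_r$, so $H_re_j\in\operatorname{col}M_r$. The $W_i$-component of $H_re_j$ is therefore some multiple $\lambda_rx_{ri}$ if $r\in\Gamma_i$, and zero otherwise. Let $\bar d_r$ be the class of $d_r$ modulo $\operatorname{span}\{d_{r'}:r'\in\Gamma_j\}$. Then

$$\sum_{r\in\Gamma_i\setminus\Gamma_j}\lambda_r\,\bar d_r\otimes x_{ri}=0 .$$

Each $\bar d_r$ in this sum is nonzero, because $|\Gamma_j|\le\kappa-1$.

If $i=1$ or $\Gamma_i$ meets $\Gamma_j$, the $x_{ri}$ in the sum are independent, so all $\lambda_r$ vanish. Otherwise $|\Gamma_j|\le\kappa-2$, so the $\bar d_r$ are pairwise independent. The relation says that $\lambda_r\bar d_r$ is the same for all $r\in\Gamma_i$. Since $|\Gamma_i|\ge2$, all $\lambda_r$ vanish again.

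Thus $H_re_j=0$ for $r\notin\Gamma_j$. The $d_r$ with $r\in\Gamma_j$ are independent, so $H_re_j=0$ for these $r$ too. As $j$ was arbitrary, the differential is injective.

*Finiteness.* Over $\mathbb C$, the map $(M,d)\mapsto(\Phi_d(M),d)$ has an irreducible domain and is an immersion at one point. By the theorem on fiber dimensions, the whole fiber through a generic point is finite. By Lemma 1, this applies to the ground truth almost surely.

Now take any solution of (5). Theorem 2 for the HSI shows that, after relabeling, $C'=C$ and the $\widetilde S_r'$ are the true HSI maps. By Lemma 4, $(S_r')$ corresponds to some $M'\in\mathcal M$ with $\Phi_d(M')=\Phi_d(M)$. There are finitely many such points.

*Uniqueness.* Let $K_M>K_2$. The first $K_M-1$ bands already leave finitely many candidates $M'$, and this list does not depend on the last row $\gamma$ of $P_MC$. A candidate $M'\ne M$ fits the last band only if $\sum_r\gamma_r(M_r'-M_r)=0$. This confines $\gamma$ to a finite union of proper subspaces. By Fubini's theorem, that event has probability zero. ∎
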